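# A SHORT PROOF OF TAGAWA'S THEOREM ON MINIMIZING SEQUENCES FOR UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

In this paper, we shall give a short proof of the main theorem of Tagawa [6, Theorem 4.1]. It concerns a real-valued function $f$ on a real Banach space which is uniformly convex in his sense and satisfies two conditions on spheres (Assumptions A and B below). The theorem asserts that $f$ has exactly one minimal point over each non-empty closed convex set $H$, and that all minimizing sequences converge to this point in norm.

For the uniformly quasi-convex functions of Poljak [3], the gain at a midpoint does not depend on the level of the function, and a comparison with midpoints shows at once that minimizing sequences are Cauchy sequences. In Tagawa's definition the gain depends on the level. A minimizing sequence approaches $d=\inf_H f$ from above, and the definition does not say that the gains at these higher levels stay away from zero. Tagawa meets this difficulty by constructing the Minkowski functional of a level set, estimating the gap between level surfaces, and proving that the functional is uniformly convex. His preparations consist of fifteen lemmas and three propositions. We know of no other proof of his theorem.

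We shall instead contract the sequence slightly toward a point at which $f<d$. Its tail then lies below the level $d$, so that uniform convexity is needed at this one level only. The device itself is old. It is the rescaling in the classical proof that nearest points exist in a uniformly convex Banach space, it underlies the error bound of Robinson [5], and Tagawa applies it to his Minkowski functional in [6, Proposition 3.2]. Our observation is that it can be applied directly to $f$, after which two elementary inequalities replace all the preparations.

In Section 2, we shall state the definition and the assumptions. The two inequalities are proved in Section 3, and the theorem in Section 4. In Section 5, which is not needed for that proof, we shall show that Assumption B can be weakened to lower semicontinuity.

## § 2. Uniformly convex functions.

In this section, we shall recall the notions of [6]. Throughout the paper, $X\neq\{0\}$ is a real normed linear space and $f:X\to R$ is a convex function.

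DEFINITION 2.1. The convex function $f$ is *uniformly convex* if to each $d\in R$ and each $\varepsilon>0$ there corresponds $\delta=\delta(d,\varepsilon)>0$ such that

$$f(x)\leqq d,\quad f(y)\leqq d,\quad \|x-y\|\geqq\varepsilon\qquad\text{imply}\qquad f\Big(\frac{x+y}{2}\Big)\leqq d-\delta .$$

The following conditions are Assumptions 3 and 4 of [6].

ASSUMPTION A. For each $\varepsilon>0$, some $z\in X$ satisfies $f(z)<\inf_{\|u\|=1}f(z+\varepsilon u)$.

ASSUMPTION B. $\sup_{\|x\|=\rho}f(x)<\infty$ for each $\rho>0$.

A *minimizing sequence* for $f$ over a non-empty set $H$ is a sequence $\{x_n\}\subset H$ with $f(x_n)\to\inf_H f$. The infimum is not assumed to be finite.

## § 3. Two inequalities for convex functions.

In this section, we shall draw one inequality from each assumption. Both are familiar: for the first, compare the proof of [6, Proposition 4.1], and for the second, see [4]. We include their proofs, which use only convexity.

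LEMMA 3.1. *Under Assumption* A, *for each $\varepsilon>0$ there are $z\in X$ and $c>0$ such that*

$$f(x)\geqq f(z)+\frac{c}{\varepsilon}\|x-z\|\qquad\textit{whenever}\quad\|x-z\|\geqq\varepsilon. \tag{3.1}$$

PROOF. Take $z$ from Assumption A and put $c=\inf_{\|u\|=1}f(z+\varepsilon u)-f(z)$. With $s=\varepsilon/\|x-z\|\leqq1$, we have

$$c\leqq f(z+s(x-z))-f(z)\leqq s\,(f(x)-f(z)).$$

Q. E. D.

LEMMA 3.2. *Under Assumption* B, *$f$ is Lipschitz continuous on every bounded set.*

PROOF. Let $\rho>0$ and let $M$ be an upper bound of $f$ on the sphere $\|x\|=2\rho$. By convexity, $f\leqq M$ on the ball $\|x\|\leqq2\rho$, and hence also $f(x)\geqq2f(0)-f(-x)\geqq2f(0)-M$ there. Given distinct $x,y$ of norm at most $\rho$, prolong the segment from $x$ to $y$ by the length $\rho$, to a point $w$. Then $\|w\|\leqq2\rho$ and $y=x+s(w-x)$ with $s=\|y-x\|/(\rho+\|y-x\|)$, so that

$$f(y)-f(x)\leqq s\,(f(w)-f(x))\leqq\frac{2(M-f(0))}{\rho}\,\|y-x\| .$$

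The same holds with $x$ and $y$ interchanged. Q. E. D.

## § 4. Convergence of minimizing sequences.

In this section, we shall prove Tagawa's theorem.

THEOREM 4.1. *Let $H$ be a non-empty closed convex subset of a real Banach space $X$, and let $f:X\to R$ be uniformly convex and satisfy Assumptions* A *and* B. *Then $f$ has exactly one minimal point over $H$, and every minimizing sequence converges to it in norm.*

PROOF. Put $d=\inf_H f\geqq-\infty$ and let $\{x_n\}$ be any minimizing sequence. Fix $\varepsilon>0$ and take $z$ and $c$ from Lemma 3.1. We shall show that $\|x_n-x_k\|<2\varepsilon$ for all large $n$ and $k$.

Case 1. Let $d<f(z)+c$. For all large $n$ we have $f(x_n)<f(z)+c$, and hence $\|x_n-z\|<\varepsilon$ by (3.1). This gives the claim.

Case 2. Let $d\geqq f(z)+c$. Then $d$ is finite and $\{f(x_n)\}$ is bounded. By (3.1), all $x_n$ lie in a closed ball $S$ with center $z$ and some radius $\rho$. Let $L$ be a Lipschitz constant of $f$ on $S$ (Lemma 3.2), and let $\delta=\delta(d,\varepsilon)$. Choose $t\in(0,\frac12]$ with $tL\rho<\delta$, and put

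$$Tx=(1-t)x+tz .$$

Since $f(Tx_n)\leqq(1-t)f(x_n)+tf(z)\to(1-t)d+tf(z)<d$, there is $N$ such that

$$f(Tx_n)\leqq d\qquad\text{for all}\quad n\geqq N. \tag{4.1}$$

Let $n,k\geqq N$ and $m=(x_n+x_k)/2$. We have $m\in H\cap S$, $Tm\in S$ and $\|Tm-m\|\leqq t\rho$. Hence $f(Tm)\geqq f(m)-tL\rho$ and $f(m)\geqq d$, so that

$$f(Tm)>d-\delta. \tag{4.2}$$

But $Tm$ is the midpoint of $Tx_n$ and $Tx_k$. By Definition 2.1, (4.1) and (4.2) force

$$\varepsilon>\|Tx_n-Tx_k\|=(1-t)\|x_n-x_k\|\geqq\tfrac12\|x_n-x_k\|,$$

which is the claim.

Thus every minimizing sequence is a Cauchy sequence. Take one of them. Its limit $\bar x$ belongs to $H$, and $f(\bar x)=d$ since $f$ is continuous by Lemma 3.2. If $\{y_n\}$ is any minimizing sequence, then so is $y_1,\bar x,y_2,\bar x,\cdots$. The latter is therefore a Cauchy sequence, and $y_n\to\bar x$. Applied to constant sequences, this shows that $\bar x$ is the only minimal point. Q. E. D.

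## § 5. An extension to lower semicontinuous functions.

In this section, we shall replace Assumption B by lower semicontinuity, which it implies by Lemma 3.2. We shall also admit the generalized minimizing sequences of Levitin and Poljak [2], which approach $H$ but need not lie in it.

THEOREM 5.1. *Let $H$ be a non-empty closed convex subset of a real Banach space $X$, and let $f:X\to R$ be uniformly convex, be lower semicontinuous and satisfy Assumption* A. *Then $f$ has exactly one minimal point $\bar x$ over $H$, and every sequence $\{x_n\}\subset X$ with $\operatorname{dist}(x_n,H)\to0$ and $f(x_n)\to\inf_H f$ converges to $\bar x$ in norm.*

PROOF. For $r>0$, let $H_r$ be the convex set $\{x\in X\mid\operatorname{dist}(x,H)<r\}$. This time we put

$$d=\sup_{r>0}\ \inf_{H_r}f,\qquad\text{so that}\quad-\infty\leqq d\leqq\inf_H f .$$

Call a sequence $\{x_n\}$ *admissible* if $\operatorname{dist}(x_n,H)\to0$ and $f(x_n)\to d$. Such sequences exist: the infima $d_n$ of $f$ over $H_{1/n}$ increase to $d$, and we may choose $x_n\in H_{1/n}$ with $f(x_n)<\max\{d_n,-n\}+1/n$.

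We shall show that every admissible sequence is a Cauchy sequence by repeating the two cases of Section 4 with the present $d$. There, Assumption B and the relation $x_n\in H$ served only to choose $t$ and to obtain (4.2). We replace this step as follows, with $S$, $\rho$ and $\delta$ as before. By the definition of $d$, there is $r>0$ such that $f>d-\delta$ on $H_{2r}$. Choose $t\in(0,\frac12]$ with $t\rho<r$, and then $N$ so large that (4.1) holds and $x_n\in H_r$ for $n\geqq N$. For $n,k\geqq N$, the midpoint $m$ lies in $H_r\cap S$. Hence $Tm\in H_{2r}$, and (4.2) follows.

The limit $\bar x$ of an admissible sequence belongs to $H$, and lower semicontinuity gives

$$f(\bar x)\leqq d\leqq\inf_H f\leqq f(\bar x).$$

Thus $\bar x$ is a minimal point and $d=\inf_H f$, so the admissible sequences are exactly those in the statement. If $\{y_n\}$ is admissible, then so is $y_1,\bar x,y_2,\bar x,\cdots$, whence $y_n\to\bar x$. Constant sequences again give the uniqueness. Q. E. D.

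REMARK 1. The hypotheses of Theorem 5.1 do not imply Assumption B. Grelier and Raja [1, Example 2.7] consider the continuous convex function

$$f(x)=\|x\|^2+\sum_{n=1}^\infty n\max\{0,|\xi_n|-\tfrac12\},\qquad x=(\xi_n)\in\ell^2 .$$

It satisfies Definition 2.1 with $\delta=\varepsilon^2/4$ and Assumption A with $z=0$, but it is unbounded on the unit sphere.

REMARK 2. Neither Assumption A nor lower semicontinuity can be omitted from Theorem 5.1. The function $e^x$ on $R$, mentioned in [6], is continuous and uniformly convex and has no minimal point. Next, let $v$ be a unit vector of an infinite-dimensional Hilbert space, and let $\varphi$ be a linear functional with $\varphi(v)=1$ which is discontinuous on $v^\perp$. Then $f(x)=\|x\|^2+\varphi(x)^2$ satisfies Definition 2.1 with $\delta=\varepsilon^2/4$ and Assumption A with $z=0$. On $H=v+v^\perp$ we have $f>1$. Nevertheless $\inf_H f=1$, because $v^\perp$ contains vectors $w_n\to0$ with $\varphi(w_n)=-1$.

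## References

[1] G. GRELIER and M. RAJA, *On uniformly convex functions*, arXiv:2102.03086 (2021).

[2] E. S. LEVITIN and B. T. POLJAK, *Convergence of minimizing sequences in conditional extremum problems*, Soviet Math. Dokl., 7 (1966), pp. 764-767.

[3] B. T. POLJAK, *Existence theorems and convergence of minimizing sequences in extremum problems with restrictions*, Soviet Math. Dokl., 7 (1966), pp. 72-75.

[4] A. W. ROBERTS and D. E. VARBERG, Convex Functions, Academic Press, 1973.

[5] S. M. ROBINSON, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271-273.

[6] S. TAGAWA, *On a convergence of minimizing sequences for uniformly convex functions*, Bull. Math. Statist., 17 (1976), pp. 1-16.
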